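# Identifying the Mean Viral Load Trajectory from Self-Selected Pairs of Tests with Unknown Time Origins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routine laboratory records contain pairs of viral load (VL) measurements with a known gap and an unknown day of infection. People choose when to be tested, so these pairs are not a random sample. We ask whether the mean VL trajectory can still be recovered. We assume that the mean is constant from a known day $d$ onward, and that the errors form a first-order autoregression with coefficient in $(0,1)$ and an unknown innovation distribution. The decision to test and the choice of gap may depend in any way on the history up to the first test. We require that each day is represented at each gap and that the first measurement takes infinitely many values. We prove that two coprime gaps with sum at most $d$ then identify every trajectory outside finitely many hyperplanes. Under finite variances, we construct a $\sqrt n$-consistent estimator that models neither the selection nor the innovations. With a single gap, $d!$ trajectories can be indistinguishable even when the errors are normal.

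Keywords: Ct-value, Identifiability, Minkowski Sum, Selection Bias, Semiparametric Mixture

## 1 Introduction

The mean viral load (VL) on each day after infection informs decisions on isolation and testing. Measuring it directly requires a cohort that is swabbed daily, starting before infection. Woodbridge et al. (2023) proposed to use routine records instead, in which some patients are swabbed twice and nobody's infection date is known. They proved that such pairs identify the mean curve if the errors are normal, every gap from $1$ to $d-1$ days occurs, and the testing days carry no information on the errors. They also require every day to be sampled and to have its own mean–variance pair.

The assumption on the testing days, which those authors describe as strong, is hard to defend for routine data. People seek a test when they feel ill, physicians order a retest after seeing the first result, and only positive results have a recorded VL. This suggests the following question: *if nothing is known about who gets tested, and nobody's infection date is known, what do the pairs still say about the population curve?*

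Outcome-dependent sampling has been studied extensively when the time origin is known. Lipsitz et al. (2002) treat visits that depend on earlier recorded outcomes, and Aue et al. (2026) obtain rates for Gauss–Markov processes with dropout of this kind. Diggle et al. (2007) use the fact that future increments are unaffected by selection on the past, which is also our starting point. In our setting even the first measurement is selected, and the increments cannot be grouped by day. They form a mixture of parallel regressions with an unknown error distribution.

Identification results for such mixtures use additional structure. Examples are symmetric errors with few components (Bordes et al., 2006; Hunter et al., 2007), non-parallel regression functions (Kitamura and Laage, 2018; Ma et al., 2018), or two noisy observations whose latent labels have a nonsingular joint distribution (Gassiat and Rousseau, 2016). None of these is available here. Moreover, identifying a mixture does not put its components in chronological order.

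In this paper we show that a second gap solves both problems. We keep the first-order autoregressive (AR(1)) dependence that Woodbridge et al. use in their synthetic simulations, although their identification result allows a general covariance matrix. Within the AR(1) model we drop normality, use only two gaps, and allow any selection that depends on the history up to the first test. Under two support conditions, gaps such as $\{1,2\}$, or $\{2,3\}$ when $d\ge5$, identify every curve outside finitely many hyperplanes. These hyperplanes depend neither on the selection nor on the innovation distribution.

As in Gassiat and Rousseau (2016), we cancel the unknown error distribution by cross-multiplying characteristic functions. Our cancellation takes place between different patients, tested at different gaps. The main work is to show that the resulting equation has a unique solution, which we reduce to a rigidity property of two simplices.

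Section 2 defines the model. Section 3 proves identification, shows that one gap is insufficient, and treats two extensions. Section 4 gives the estimator, and Section 5 discusses limitations. Two longer proofs are in the appendices.

## 2 Model

Let $d\ge3$. The VL of an individual on day $j$ after the time origin is $y_j=\theta_j+\epsilon_j$, where $\theta_j=\theta_d$ for $j\ge d$. The target is $\theta=(\theta_1,\dots,\theta_d)$. Let $\mathcal F_j$ be the individual's history up to day $j$. It contains $\epsilon_1,\dots,\epsilon_j$ and may contain symptoms and other unrecorded variables. We assume that $E\epsilon_1=0$ and

$$\epsilon_{j+1}=\rho\epsilon_j+\eta_{j+1},\qquad 0<\rho<1, \tag{1}$$

where $\eta_{j+1}$ is independent of $\mathcal F_j$ and has a mean-zero distribution that does not depend on $j$. Thus $Ey_j=\theta_j$. The coefficient $\rho$ and the distributions of $\epsilon_1$ and $\eta_j$ are unknown, and stationarity is not required.

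Let $S\subset\{1,\dots,d-1\}$ be the set of gaps in use. A recorded individual is first tested on an unobserved day $x\in\{1,\dots,d\}$ and again on day $x+\Delta$, with $\Delta\in S$. A *testing rule* is any family of disjoint events

$$\{x=j,\ \Delta=k\}\in\mathcal F_j,\qquad 1\le j\le d,\ k\in S,$$

such that $P(\Delta=k)>0$ for each $k\in S$. Individuals outside these events are not recorded, and their number is unknown. The rule may vary with the day and may depend on past symptoms and on the first result. The data determine the law $Q_k$ of $(Y_1,Y_2)=(y_x,y_{x+k})$ given $\Delta=k$.

Write $j\oplus k=\min(j+k,d)$. Iterating (1) shows that, given $\Delta=k$,

$$Y_2=\rho^kY_1+b_{kx}+\xi_k,\qquad b_{kj}=\theta_{j\oplus k}-\rho^k\theta_j. \tag{2}$$

We call $b_{k1},\dots,b_{kd}$ the *intercepts* at gap $k$. On $\{x=j,\Delta=k\}$ we have $\xi_k=\sum_{m=0}^{k-1}\rho^m\eta_{j+k-m}$. This event belongs to $\mathcal F_j$, so $\xi_k$ is independent of $(x,Y_1)$. Its characteristic function is $\phi_k(t)=\prod_{m=0}^{k-1}\phi(\rho^mt)$, where $\phi$ is that of $\eta_j$.

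With $w_{kj}=P(x=j\mid\Delta=k)$, the residual $Y_2-\rho^kY_1$ therefore has characteristic function

$$h_k(t)=\phi_k(t)P_k(t),\qquad P_k(t)=\sum_{j=1}^dw_{kj}e^{\mathrm itb_{kj}}. \tag{3}$$

The weights at different gaps are unrelated. The noise terms are related, because splitting the product $\phi_{k+l}$ in two ways gives

$$\phi_k(t)\phi_l(\rho^kt)=\phi_l(t)\phi_k(\rho^lt). \tag{4}$$

## 3 Model Identification

We impose two conditions on the true model.

- **Condition 1.** $w_{kj}>0$ for all $k\in S$ and $j=1,\dots,d$.
- **Condition 2.** For each $k\in S$, the law $\nu_k$ of $Y_1$ under $Q_k$ is not concentrated on a finite set.

A *competitor* is any model of Section 2 with the same $d$, $S$ and $(Q_k)_{k\in S}$. We mark its parameters with primes. A competitor need not satisfy Condition 1, so models with a smaller $d$ are included.

A *symmetry* of $S$ is a permutation $\pi$ of $\{1,\dots,d\}$ such that $\pi(j\oplus k)=\pi(j)\oplus k$ for all $j$ and all $k\in S$.

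### 3.1 Two gaps

**Proposition 1.** *Let $|S|\ge2$ and $0<\rho<1$. There is a finite union $H$ of hyperplanes through the origin of $\mathbb R^d$, depending only on $d,S,\rho$, with the following property. If $\theta\notin H$ and Conditions 1–2 hold, then every competitor has $\rho'=\rho$ and $\theta'_j=\theta_{\pi(j)}$ for a symmetry $\pi$. If, moreover, $S$ contains coprime gaps $k<l$ with $k+l\le d$, then $\theta'=\theta$.*

Woodbridge et al. fit the curves $\theta_j=a_1j^{a_2-1}e^{-j/a_3}$ with $a_1,a_2,a_3>0$. Along this family, the equation of a hyperplane is a nonzero polynomial in $e^{-1/a_3}$. Hence, for every $a_1,a_2,\rho$, the proposition covers all but finitely many $a_3$.

The proof recovers first $\rho$, then the intercepts, and finally their order. We repeatedly use the facts that characteristic functions do not vanish near zero, and that the functions $e^{\mathrm ict}$ and $te^{\mathrm ict}$, $c\in\mathbb R$, are linearly independent on every interval.

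Fix $k\in S$ and define the observable kernels

$$K_a(s,t)=E\big[e^{\mathrm isY_1+\mathrm it(Y_2-aY_1)}\mid\Delta=k\big].$$

The rank of $K_a$ is the dimension of the span of the functions $K_a(\cdot,t)$, $t\in\mathbb R$.

**Lemma 1.** *Under Condition 2, $K_a$ has rank at most $d$ if $a=\rho^k$, and infinite rank otherwise.*

*Proof.* Let $p_j(y)=P(x=j\mid Y_1=y,\Delta=k)$. By (2), $K_a(\cdot,t)$ is the Fourier transform of $m_a(y,t)\,\nu_k(dy)$, where

$$m_a(y,t)=\phi_k(t)\sum_jp_j(y)\exp\{\mathrm it[b_{kj}+(\rho^k-a)y]\}. \tag{5}$$

This proves the first claim.

Suppose that $a\ne\rho^k$ and that the rank is $r<\infty$. The functions $m_a(\cdot,t)$ then lie in an $r$-dimensional subspace of $L^1(\nu_k)$. Expand them in a basis for all rational $t$, and use continuity in $t$. It follows that, for $y$ outside a single null set, any $r+1$ of the functions $m_a(y,\cdot)$ are linearly dependent. By Condition 2 infinitely many $y$ remain. We can therefore choose $r+1$ of them whose sets of exponents in (5) are disjoint. The corresponding functions are linearly independent near zero, a contradiction. ∎

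In the next two lemmas, $k<l$ are gaps in $S$, and we write

$$\alpha=\rho^k,\qquad\beta=\rho^l,\qquad 0<\beta<\alpha<1.$$

**Lemma 2.** *There is a finite union $H_1$ of proper subspaces, depending only on $d,k,l,\rho$, such that the following holds for $\theta\notin H_1$ and any positive weights in $P_k,P_l$. The $d$ intercepts at each of the two gaps are distinct. Furthermore, let $P'_k,P'_l$ be characteristic functions of laws with at most $d$ atoms each, satisfying*

$$P'_k(t)P'_l(\alpha t)P_l(t)P_k(\beta t)=P_k(t)P_l(\alpha t)P'_l(t)P'_k(\beta t). \tag{6}$$

*If the laws corresponding to $P'_k$ and $P_k$ have the same mean, then $P'_k=P_k$ and $P'_l=P_l$.*

The proof is in Appendix I.

Define the matrix $T$ by $(T\theta)_j=\theta_{j\oplus1}$. The vector of intercepts at gap $k$ is $(T^k-\alpha)\theta$. The matrix $T^k-\alpha$ is upper triangular with diagonal $(-\alpha,\dots,-\alpha,1-\alpha)$, so it is invertible. For a permutation $\pi$, write $(\Pi\theta)_j=\theta_{\pi(j)}$. Then $\pi$ is a symmetry exactly when $\Pi$ commutes with $T^k$ for every $k\in S$.

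**Lemma 3.** *There is a finite union $H_2$ of proper subspaces, depending only on $d,k,l,\rho$, such that the following holds for $\theta\notin H_2$. If*

$$(T^k-\alpha)\theta'=\Pi(T^k-\alpha)\theta,\qquad(T^l-\beta)\theta'=\tilde\Pi(T^l-\beta)\theta \tag{7}$$

*for permutation matrices $\Pi,\tilde\Pi$, then $\Pi$ commutes with $T^k$ and $T^l$, and $\theta'=\Pi\theta$.*

*Proof.* Put $\Gamma=(T^l-\beta)(T^k-\alpha)^{-1}$. By (7), the matrix $(\Gamma\Pi-\tilde\Pi\Gamma)(T^k-\alpha)$ annihilates $\theta$. Let $H_2$ be the union of the kernels of all nonzero matrices of this form. For $\theta\notin H_2$ we get $\Gamma\Pi=\tilde\Pi\Gamma$, that is,

$$\Gamma_{ij}=\Gamma_{\tilde\pi(i),\pi(j)}.$$

The matrix $\Gamma$ is upper triangular with a nonzero diagonal. Taking $i=j$ gives $\tilde\pi(i)\le\pi(i)$ for all $i$, and so $\tilde\pi=\pi$. The last diagonal entry $(1-\beta)/(1-\alpha)$ differs from the others, which equal $\beta/\alpha$. Hence $\pi(d)=d$.

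For $i\le j<d$, the entry $\Gamma_{ij}$ is the coefficient $\gamma_{j-i}$ of $z^{j-i}$ in

$$\frac{\beta-z^l}{\alpha-z^k}=\sum_{m\ge0}\alpha^{-m-1}\big(\beta z^{mk}-z^{l+mk}\big).$$

If $k\nmid l$, the nonzero coefficients are all different, and they include $\gamma_k$ and $\gamma_l$. If $k\mid l$, the series reduces to $\sum_{m<l/k}\beta\alpha^{-m-1}z^{mk}$, whose nonzero coefficients are all different and include $\gamma_k$.

In both cases, $i+k<d$ implies $\pi(i+k)=\pi(i)+k<d$. Thus $\pi$ preserves the set $\{i:i+k<d\}$ and its complement, and $\pi(i\oplus k)=\pi(i)\oplus k$ for all $i$. The same identity for $l$ follows from $\gamma_l$ in the first case and by iteration in the second. Now (7) gives $\theta'=\Pi\theta$. ∎

*Proof of Proposition 1.* Let $k=\min S$. Choose $H$ to contain the sets $H_1$ and $H_2$ for all pairs $(k,l)$ with $l\in S\setminus\{k\}$. Condition 2 concerns only $Q_k$, so Lemma 1 applies to both models and gives $\rho'=\rho$. The two models therefore have the same functions $h_k$ and $h_l$. Equations (3) and (4) for the competitor yield

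$$h_k(t)h_l(\alpha t)P'_l(t)P'_k(\beta t)-h_l(t)h_k(\beta t)P'_k(t)P'_l(\alpha t)=0. \tag{8}$$

Substitute (3) for the true model and cancel the common factor (4). This gives (6) near zero, and hence everywhere by analyticity. The means in Lemma 2 agree because the innovations are centred.

By Lemma 2, the competitor's intercepts at each gap are a permutation of the $d$ distinct true intercepts. So (7) holds for every $l$, with the same $\Pi$. By Lemma 3, $\pi$ is a symmetry and $\theta'=\Pi\theta$.

For the last assertion, let $k,l$ be the coprime gaps. A symmetry fixes $d$, the only solution of $j\oplus k=j$. Consequently the sequence $\pi(j)-j$, $1\le j\le d-1$, has periods $k$ and $l$. By the theorem of Fine and Wilf (1965), a sequence of length at least $k+l-1$ with coprime periods $k,l$ is constant. Our sequence sums to zero, so $\pi$ is the identity. ∎

### 3.2 One gap and exceptional curves

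The following converse holds even when the error process is known.

**Proposition 2.** *Suppose that the errors are stationary and normal with positive variance, and that the testing rule records only first values in a bounded interval. If $\theta'$ has the same intercepts as $\theta$ up to order at each gap in $S$, then $\theta'$ is the curve of a competitor with the same error process.*

*Proof.* Let $f$ be the density of $\epsilon_j$, and let $f_{kj}$ be the density of $P(Y_1\in dy,x=j,\Delta=k)$. Each $f_{kj}$ is bounded and has bounded support. Write $b'_{kj}=b_{k,\pi_k(j)}$.

In the new model, draw a candidate $(j,k)$ uniformly in advance. If the VL on day $j$ is $y$, record the individual with probability

$$c\,f_{k,\pi_k(j)}(y)/f(y-\theta'_j).$$

This is at most one for small $c>0$. The recorded individuals with $x=j$ and $\Delta=k$ now have the same relative frequency, law of $Y_1$ and intercept as those with $x=\pi_k(j)$ and $\Delta=k$ in the original model. By (2), the laws $Q_k$ agree. ∎

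This has three consequences.

**One gap is not enough.** If $S=\{k\}$ and the intercepts are distinct, all $d!$ curves $(T^k-\rho^k)^{-1}\Pi(T^k-\rho^k)\theta$ fit the data. Unimodality does not resolve this. For $k=1$ and $\rho=1/2$, the curves $(8,10,9,0)$ and $(4,6,9,0)$ have the same intercepts but peak on different days.

**Symmetries cannot be excluded.** A symmetry only permutes the intercepts at each gap.

**Some exceptional curves are unavoidable.** For $S=\{1,2\}$ and any $\rho$, the curves $(1,\rho,\rho^2,0)$ and $(\rho,\rho^2,0,0)$ have the same intercepts up to order at both gaps.

### 3.3 Curves with distinct values

Piecewise linear curves satisfy exact linear relations and may lie in $H$. They can be covered at the price of one condition on the testing rule.

- **Condition 3.** For each $k\in S$, the $d$ laws of $Y_1$ given $(x=j,\Delta=k)$ are linearly independent.

For distinct $\theta_j$, this holds when the errors are stationary and selection is non-informative, since distinct translates of a probability law are linearly independent.

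**Proposition 3.** *Let $|S|\ge2$ and let $\theta_1,\dots,\theta_d$ be distinct. Under Conditions 1–3, the conclusions of Proposition 1 hold for every $\rho\in(0,1)$ outside a finite set that depends only on $\theta$ and $S$.*

*Proof.* After excluding finitely many $\rho$, the intercepts at each gap are distinct. Lemma 1 gives $\rho'=\rho$. By Conditions 1 and 3, each function $\phi_k(t)e^{\mathrm itb_{kj}}$ is a linear combination of the functions $K_{\rho^k}(s,\cdot)$. Hence it equals $\phi'_k(t)E_j(t)$, where $E_j$ is a linear combination of the $e^{\mathrm itb'_{km}}$, $1\le m\le d$. It follows that $E_j(t)=e^{\mathrm it(b_{kj}-b_{k1})}E_1(t)$.

If $E_1$ had two or more exponents, the $E_j$ together would have more than $d$. Thus $E_1(t)=e^{\mathrm itz}$ for some $z$, and differentiation at zero gives $z=b_{k1}$. The intercepts of the two models therefore agree up to order, and (7) holds for all $k<l$ in $S$. Consequently,

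$$(T^l-\rho^l)\Pi(T^k-\rho^k)\theta=(T^k-\rho^k)\tilde\Pi(T^l-\rho^l)\theta.$$

Excluding finitely many more $\rho$, we may assume that this is an identity of polynomials in $\rho$. The coefficients of $\rho^{k+l}$, $\rho^k$ and $\rho^l$ give

$$\Pi\theta=\tilde\Pi\theta,\qquad T^l\Pi\theta=\tilde\Pi T^l\theta,\qquad\Pi T^k\theta=T^k\tilde\Pi\theta.$$

As the entries of $\theta$ are distinct, $\tilde\Pi=\Pi$ and $\Pi$ commutes with $T^k$ and $T^l$. We conclude as in Proposition 1. ∎

### 3.4 Negative retests

Discarding negative first tests is a testing rule. Discarding negative retests is not, because it depends on $Y_2$. It can nevertheless be allowed.

**Proposition 4.** *Suppose that only the laws $Q_k(\,\cdot\mid Y_2>L)$ are observed, for a known limit $L$, and that competitors need to match only these laws. Proposition 1 remains true if, in addition, $Y_1$ is unbounded above given $(x=j,\Delta=k)$ for every $j$ and $k$.*

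*Proof.* Fix $k$, and let $R_y$ be the law of $Y_2-\rho^kY_1$ given $Y_1=y$, before truncation. Define $R'_y$ in the same way, using $\rho'$. By (2), each is a mixture of $d$ fixed laws, so both families are tight. In both models, the probability of truncation thus tends to zero as $y\to\infty$. Under the observed conditional laws, both $Y_2-\rho^ky$ and $Y_2-\rho'^ky$ then remain tight as $y\to\infty$. This forces $\rho'=\rho$.

For $\nu_k$-almost every large $y$, the measures $R_y$ and $R'_y$ are proportional on $(L-\rho^ky,\infty)$. They belong to a fixed space of signed measures of dimension at most $2d$. Its subspaces of measures vanishing on $(-m,\infty)$ decrease to $\{0\}$ as $m\to\infty$, so they equal $\{0\}$ for large $m$. As $R_y$ and $R'_y$ have mass one, they coincide for almost every $y$ above some $y_0$.

Averaging over $\nu_k(\,\cdot\mid y>y_0)$ gives $\phi_kP_k=\phi'_kP'_k$ with new weights. The true ones are $P(x=j\mid\Delta=k,Y_1>y_0)>0$. These identities, for $k\in S$, are all that the rest of the proof of Proposition 1 uses. ∎

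## 4 An Estimation Algorithm

Suppose that we observe $n$ independent pairs from each of $Q_k$ and $Q_l$, where $k<l$, and that $\theta$ lies in a known compact set $\Theta$.

**Correlation step.** Let $\hat K_a$ be the empirical version of $K_a$ at gap $k$. Regard it as an integral operator on $L^2$ of the standard normal law, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $\hat r$ be the least $r\ge0$ such that

$$\min_{0\le a\le1}\sigma_{r+1}(\hat K_a)\le n^{-1/4}.$$

Let $\hat\alpha$ minimize $\sigma_{\hat r+1}(\hat K_a)$ over $[0,1]$, and put $\hat\rho=\hat\alpha^{1/k}$. Thresholding the singular values of an integral operator was used to count mixture components by Kwon and Mbakop (2021).

**Trajectory step.** A candidate $\psi'$ consists of a curve in $\Theta$ and two probability vectors of length $d$. Together with $\rho$, it defines $P'_k$ and $P'_l$. Let $D(\psi')\in L^2[-1,1]\times\mathbb R$ have two components: the left side of (8), and

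$$E(Y_2-\rho^kY_1\mid\Delta=k)-\sum_jw'_{kj}b'_{kj}.$$

Form $\hat D$ by substituting $\hat\rho$ for $\rho$ and using the empirical mean and characteristic functions of the resulting residuals. Let $\hat\psi$ minimize $\|\hat D\|$, and let $\hat\theta$ be its curve. This is a minimum-distance estimator of the type used by Gassiat and Rousseau (2016).

**Proposition 5.** *Let $S=\{k,l\}$, with $k,l$ coprime and $k+l\le d$. Suppose that $\theta\in\Theta\setminus H$, that Conditions 1–2 hold, and that $\epsilon_1$ and the innovations have finite variance. Then, for each fixed model,*

$$\hat\rho-\rho=O_P(n^{-1/2}),\qquad\hat\theta-\theta=O_P(n^{-1/2}).$$

The proof is in Appendix II. Condition 3 is not needed.

## 5 Discussion

Under AR(1) errors and the conditions of Proposition 1, the mean trajectory can be learned from patients who select themselves. The practical requirement is to book the retest at the first visit and to use two suitable gaps. The gaps need not be assigned at random.

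Several assumptions remain. Apart from the detection limit of Proposition 4, attendance at the retest must not depend on innovations after the first test. Condition 1 anchors the time axis, so day 1 is the earliest day on which anyone is tested. We have not excluded competitors with a larger $d$.

The first-order dependence also matters. Suppose that an independent normal individual effect $U$ is added to normal AR(1) errors, and that the testing rule may depend on $U$. The pair $(y_j,E[y_{j+k}\mid\mathcal F_j])$ is then an invertible affine function of $(U,\epsilon_j)$. As in Proposition 2, a rule can give this pair any bounded density with bounded support, whatever $\theta$ is. Such data are compatible with every curve.

Independent assay error is less harmful. If it does not affect the rule and has a known characteristic function without zeros, deconvolution recovers $Q_k$ and Proposition 1 applies. We leave open the case of an unknown assay error distribution.

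Finally, Proposition 5 gives a rate for each fixed model. Its constants may be large when $d$ is large, some days are rarely sampled, or $\theta$ is close to $H$. We have not studied finite-sample performance or efficient computation of the minimizers.

## Appendix I: Recovering the intercepts

We prove Lemma 2 using the classical Newton polytope idea, which turns products of exponential sums into Minkowski sums. We need the following standard facts (Schneider, 2014). Support functions add under Minkowski addition, and so do the faces exposed by a given direction. In particular, common summands can be cancelled, and every edge of a summand is parallel to an edge of the sum. The *vertex cone* of a vertex is the open convex cone of directions that expose that vertex alone.

**Lemma 4.** *Let $A,B$ be simplices with $d\ge3$ vertices each, such that*

*(a) whenever an edge of $B$ is parallel to an edge of $A$, it is strictly shorter than that edge;*

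*(b) some edge of $A$ is parallel to no edge of $B$.*

*If $A',B'$ are polytopes with at most $d$ vertices each and $A'+B=A+B'$, then $A'=A+p$ and $B'=B+p$ for some $p$.*

*Proof.* Suppose that a vertex cone of $A'$ meets two vertex cones of $A$. It then contains a direction that exposes an edge of $A$. After a small perturbation orthogonal to this edge, the face of $B$ exposed by the direction is a point or a parallel edge. The face of $A'$ is a point, so by additivity the face of $B$ contains a translate of the edge of $A$. This contradicts (a).

Each vertex cone of $A'$ thus lies in one vertex cone of $A$. There are at most $d$ of the former and their union is dense, so the two families of cones coincide. Label the vertices $a_i$ and $a'_i$ accordingly. Any two vertex cones of a simplex share a wall. Hence $a'_i-a'_j=c_{ij}(a_i-a_j)$ with $c_{ij}>0$. Summing around each triangle shows that all $c_{ij}$ are equal. Therefore $A'=cA+p$, and $cA+B+p=A+B'$.

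If $c<1$, then $B+p=(1-c)A+B'$, contrary to (b). If $c>1$, then $B'=(c-1)A+B+p$. The vertex cones of $B'$ then subdivide those of $B$. There are at most $d$ of them, so they coincide with those of $B$. Thus $B'$ has the same edge directions as $B$, while also having all those of $A$. This again contradicts (b). Hence $c=1$. ∎

**The two simplices.** Let $e_j$ be the unit vectors of $\mathbb R^d$ and set

$$u_j=e_{j\oplus k}-\alpha e_j,\qquad v_j=e_{j\oplus l}-\beta e_j,$$

so that $b_{kj}=u_j\cdot\theta$ and $b_{lj}=v_j\cdot\theta$. Each family is a basis of $\mathbb R^d$. We check (a) and (b) for

$$A=(1-\beta)\operatorname{conv}(u_j),\qquad B=(1-\alpha)\operatorname{conv}(v_j).$$

For $i<j$, the cumulative sums of the coordinates of $u_i-u_j$ form the sequence

$$\mathbf 1_{[i\oplus k,\ j\oplus k)}-\alpha\mathbf 1_{[i,j)}.$$

Its first nonzero entry is $-\alpha$, at position $i$. It has a positive entry exactly when $i+k<d$, and the first one is then at position $i+k$. The same description holds for $v$, with $l,\beta$ in place of $k,\alpha$.

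Suppose that $u_i-u_j=c(v_{i'}-v_{j'})$ with $i'<j'$. The first nonzero entries give $i'=i$ and $c=\alpha/\beta$. The edge of $A$ is therefore longer than that of $B$ by the factor $(1-\beta)\alpha/\{(1-\alpha)\beta\}>1$. This is (a). Since $k\ne l$, the positions of the positive entries also force $i+k\ge d$. As $k\le d-2$, this rules out $i=1$. So no edge of $A$ at its first vertex is parallel to an edge of $B$, which gives (b).

Consequently, for each $j>1$ we can choose $\vartheta_0,\vartheta_1\in\mathbb R^d$ such that

$$\vartheta_0\text{ exposes }[u_1,u_j]\text{ in }\operatorname{conv}(u_i)\text{ and one vertex of }\operatorname{conv}(v_i),\qquad(u_j-u_1)\cdot\vartheta_1=1. \tag{9}$$

**The exceptional set.** Consider the following finite list of linear forms in $(\vartheta,\zeta,\tilde\zeta)\in\mathbb R^{3d}$, with all indices in $\{1,\dots,d\}$:

$$\zeta_{i}+\alpha\tilde\zeta_{j}+(v_{m}+\beta u_{n})\cdot\vartheta,\qquad(u_{i}+\alpha v_{j})\cdot\vartheta+\tilde\zeta_{m}+\beta\zeta_{n},$$

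$$\zeta_i,\qquad\tilde\zeta_i,\qquad u_i\cdot\vartheta,\qquad v_i\cdot\vartheta.$$

Each set of equalities between listed forms defines a subspace of $\mathbb R^{3d}$. Project these finitely many subspaces to the $\vartheta$ coordinate, and let $H_1$ be the union of the projections that are proper. The definition has the following consequence.

(L) Let $\theta\notin H_1$ and $z,\tilde z\in\mathbb R^d$. The subspace $\Lambda$ defined by all equalities between listed forms that hold at $(\theta,z,\tilde z)$ projects onto $\mathbb R^d$.

In particular, the numbers $u_j\cdot\theta$ are distinct, and so are the numbers $v_j\cdot\theta$.

**The atoms.** Repeating atoms if necessary, write

$$P'_k(t)=\sum_{j=1}^dw'_je^{\mathrm itz_j},\qquad P'_l(t)=\sum_{j=1}^d\tilde w'_je^{\mathrm it\tilde z_j}$$

with positive weights, and take $\Lambda$ as in (L). Put $w_j=w_{kj}$, $\tilde w_j=w_{lj}$, and

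$$M(\vartheta)=\sum_jw_je^{u_j\cdot\vartheta},\qquad N(\vartheta)=\sum_j\tilde w_je^{v_j\cdot\vartheta}.$$

Equation (6) says that each exponent has the same total coefficient on its two sides. The exponents are values of listed forms at $(\theta,z,\tilde z)$, and forms that agree there agree on all of $\Lambda$. Hence, on $\Lambda$,

$$\Big(\sum_jw'_je^{\zeta_j}\Big)\Big(\sum_j\tilde w'_je^{\alpha\tilde\zeta_j}\Big)N(\vartheta)M(\beta\vartheta)=M(\vartheta)N(\alpha\vartheta)\Big(\sum_j\tilde w'_je^{\tilde\zeta_j}\Big)\Big(\sum_jw'_je^{\beta\zeta_j}\Big). \tag{10}$$

Multiply the argument by $\tau$, take logarithms, divide by $\tau$ and let $\tau\to\infty$. This gives

$$(1-\beta)\max_j\zeta_j+(1-\alpha)\max_jv_j\cdot\vartheta=(1-\beta)\max_ju_j\cdot\vartheta+(1-\alpha)\max_j\tilde\zeta_j.$$

In the dual space $\Lambda^*$, this identity of support functions reads $A'+B=A+B'$, where $A'=(1-\beta)\operatorname{conv}(\zeta_j)$ and $B'=(1-\alpha)\operatorname{conv}(\tilde\zeta_j)$. By (L), the linear forms in $\vartheta$ embed injectively in $\Lambda^*$, so $A$ and $B$ still satisfy the hypotheses of Lemma 4. After relabelling, we conclude that on $\Lambda$

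$$\zeta_j=u_j\cdot\vartheta+p,\qquad\tilde\zeta_j=v_j\cdot\vartheta+\tilde p,\qquad(1-\beta)p=(1-\alpha)\tilde p, \tag{11}$$

for some linear forms $p$ and $\tilde p$.

**The weights.** Define $M',N'$ like $M,N$ with the primed weights, and let $R=M'/M$ and $\tilde R=N'/N$. The translations in (11) cancel from (10), leaving

$$R(\vartheta)/R(\beta\vartheta)=\tilde R(\vartheta)/\tilde R(\alpha\vartheta),\qquad\vartheta\in\mathbb R^d.$$

Set $\vartheta=\tau\vartheta_0+s\vartheta_1$ with the vectors in (9), and let $\tau\to\infty$. The right side tends to one, and we obtain

$$g(s)=g(\beta s),\qquad g(s)=\frac{w'_1+w'_je^s}{w_1+w_je^s}.$$

Iteration gives $g(s)=g(0)$, so $w'_j/w_j=w'_1/w_1$. This holds for every $j$, and hence $w'=w$. Then $\tilde R(\vartheta)=\tilde R(\alpha\vartheta)$, and iteration gives $\tilde R\equiv1$. Thus $\tilde w'=\tilde w$.

The primed laws are therefore translates of the true ones by the values of $p$ and $\tilde p$ at $(\theta,z,\tilde z)$. Equality of the means makes the first value zero, and (11) makes the second zero. This proves Lemma 2. ∎

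## Appendix II: The rate of convergence

We prove Proposition 5. The recorded values have finite second moments, because each event $\{\Delta=k\}$ has positive probability. For a continuously differentiable function $F$ from $[0,1]$ to a Hilbert space,

$$\sup\|F\|\le\|F(0)\|+\int_0^1\|\dot F\|.$$

Apply this to centred empirical averages and take expectations. It gives

$$\delta_n:=\sup_{0\le a\le1}\|\hat K_a-K_a\|=O_P(n^{-1/2})$$

in the Hilbert–Schmidt norm. It gives the same uniform rate on $[-1,1]$ for the empirical characteristic functions of the residuals at the true $\rho$.

**Correlation step.** Let $q_1,\dots,q_r$ be a basis of the span of $p_1,\dots,p_d$ in $L^2(\nu_k)$. Then

$$\sum_jp_j(y)e^{\mathrm itb_{kj}}=\sum_{m=1}^rq_m(y)E_m(t),$$

where the exponential sums $E_m$ are linearly independent because the intercepts are distinct. Write $\mathcal Tq(s)=\int e^{\mathrm isy}q(y)\,\nu_k(dy)$. By (5), $K_\alpha$ and the derivative $\dot K$ of $K_a$ at $a=\alpha$ are

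$$K_\alpha=\sum_m\mathcal Tq_m(s)\,\phi_k(t)E_m(t),\qquad\dot K=-\mathrm i\sum_m\mathcal T(yq_m)(s)\,t\phi_k(t)E_m(t).$$

In particular, $K_\alpha$ has rank $r$. We claim that for some $c>0$,

$$\sigma_{r+1}(K_a)\ge c|a-\alpha|,\qquad0\le a\le1. \tag{12}$$

Suppose not. By Lemma 1 and compactness, there is then a sequence $\delta\to0$, $\delta\neq0$, along which some operators $K_\alpha+\delta\dot K+o(\delta)$ have rank at most $r$. Write them in blocks with respect to the null space and range of $K_\alpha$. The leading $r\times r$ block is invertible, so its Schur complement vanishes. Dividing by $\delta$ and passing to the limit shows that $\dot K$ maps the null space of $K_\alpha$ into its range.

The $2r$ functions $\phi_kE_m$ and $t\phi_kE_m$ are linearly independent. Applying $\dot K$ to a dual basis therefore shows that each $\mathcal T(yq_m)$ lies in the span of $\mathcal Tq_1,\dots,\mathcal Tq_r$. So the span of the $q_m$ is closed under multiplication by $y$. It contains $\sum_jp_j=1$, and hence all polynomials. Some nonzero polynomial then vanishes $\nu_k$-almost everywhere, contrary to Condition 2. This proves (12).

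Lemma 1 and compactness also give $\min_a\sigma_r(K_a)>0$. Corresponding singular values of $\hat K_a$ and $K_a$ differ by at most $\delta_n$. Therefore $P(\hat r=r)\to1$, and on this event

$$c|\hat\alpha-\alpha|\le\sigma_{r+1}(\hat K_{\hat\alpha})+\delta_n\le\sigma_{r+1}(\hat K_\alpha)+\delta_n\le2\delta_n.$$

As $\alpha>0$, it follows that $\hat\rho-\rho=O_P(n^{-1/2})$.

**Trajectory step.** Replacing $\rho$ by $\hat\rho$ changes the empirical residual mean by at most a constant times $|\hat\rho-\rho|$ times the sample mean of $|Y_1|$. The same bound holds for the empirical characteristic functions on $[-1,1]$. The functions $h_k,h_l$ are Lipschitz, and the set of candidates is compact. Hence

$$\sup_{\psi'}\|\hat D(\psi')-D(\psi')\|=O_P(n^{-1/2}). \tag{13}$$

By the proof of Proposition 1, the true parameter $\psi$ is the only zero of $D$. We show that the derivative of $D$ at $\psi$ is injective.

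Suppose that it vanishes in a direction $\dot\theta$, $\dot w_j=w_ja_j$, $\dot{\tilde w}_j=\tilde w_j\tilde a_j$, where $\sum_jw_ja_j=\sum_j\tilde w_j\tilde a_j=0$. Put $c_j=u_j\cdot\dot\theta$ and $\tilde c_j=v_j\cdot\dot\theta$. Then

$$\dot P_k(t)=\sum_jw_j(a_j+\mathrm itc_j)e^{\mathrm itb_{kj}},$$

and similarly for $\dot P_l$. The first component of the derivative gives, near zero,

$$\frac{\dot P_k}{P_k}(t)-\frac{\dot P_k}{P_k}(\beta t)=\frac{\dot P_l}{P_l}(t)-\frac{\dot P_l}{P_l}(\alpha t).$$

Clear denominators, and separate the terms with a factor $t$ from those without one. Apply (L) with $z,\tilde z$ equal to the true intercepts. Then $\Lambda=\{\zeta_j=u_j\cdot\vartheta,\ \tilde\zeta_j=v_j\cdot\vartheta\text{ for all }j\}$, so exponents that agree at $\theta$ agree at every $\vartheta$. With

$$U_a(\vartheta)=\frac{\sum_jw_ja_je^{u_j\cdot\vartheta}}{M(\vartheta)},\qquad V_{a}(\vartheta)=\frac{\sum_j\tilde w_ja_je^{v_j\cdot\vartheta}}{N(\vartheta)},$$

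we obtain, for all $\vartheta\in\mathbb R^d$,

$$U_a(\vartheta)-U_a(\beta\vartheta)=V_{\tilde a}(\vartheta)-V_{\tilde a}(\alpha\vartheta),$$

$$U_c(\vartheta)-\beta U_c(\beta\vartheta)=V_{\tilde c}(\vartheta)-\alpha V_{\tilde c}(\alpha\vartheta).$$

Take $\vartheta=\tau\vartheta_0+s\vartheta_1$ with the vectors in (9), and let $\tau\to\infty$. The limits of the right sides do not depend on $s$. Differentiating the limits of the left sides at $s=0$ gives

$$(1-\beta)(a_j-a_1)=0,\qquad(1-\beta^2)(c_j-c_1)=0.$$

Thus the vectors $a$ and $c$ are constant. The constraint on the weights gives $a=0$. The second component of the derivative then gives $c=0$, so $\dot\theta=0$. Finally, $V_{\tilde a}(\vartheta)=V_{\tilde a}(\alpha\vartheta)$ implies $V_{\tilde a}\equiv V_{\tilde a}(0)=0$, so $\tilde a=0$.

The map $D$ is smooth, has a unique zero on a compact set, and has an injective derivative there. Hence $\|D(\psi')\|\ge\kappa\|\psi'-\psi\|$ for some $\kappa>0$ and all candidates $\psi'$. Since $\hat\psi$ minimizes $\|\hat D\|$,

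$$\kappa\|\hat\psi-\psi\|\le\|D(\hat\psi)\|\le2\sup_{\psi'}\|\hat D(\psi')-D(\psi')\|,$$

and (13) completes the proof. ∎
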